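# Sharp limits of the trace-class property for data augmentation algorithms in binary regression with scale mixture links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mukherjee, Khare and Chakraborty proved that the data augmentation (DA) chain for robit regression with a normal prior and more than two degrees of freedom is trace class for all data. The same algorithm is available whenever the latent error is normal with a random precision $\lambda$. We determine how far their theorem extends in this class.

The DA operator is always compact. It is trace class for every $n\times p$ design if $E\lambda^{\kappa}<\infty$, where $\kappa=\max\{1,\min(n,p+1)/2\}$, and we construct examples showing that no weaker moment condition suffices. Hence no moment of fixed order works in all dimensions, even for links arbitrarily close to the robit link. For links that are log-concave or have tails no lighter than exponential, and any nonzero design, the exact condition is $E\lambda<\infty$.

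For the sandwich chain we obtain an exact condition for every link in the class. If the normal prior is centered and the design has rank $r\ge2$, the chain is trace class if and only if the error density lies in $L^r(\mathbb R)$.

*MSC:* 60J05, 60J22. *Keywords:* Markov chain Monte Carlo, robit regression, normal scale mixture, trace class, sandwich algorithm.

## 1 Introduction

Let $Y_1,\dots,Y_n$ be binary responses, independent given $\beta\in\mathbb R^p$, and let $X$ be the design matrix with rows $x_i^T$. We study the model

$$P(Y_i=1\mid\beta)=F(x_i^T\beta),\qquad \beta\sim N_p(\beta_a,\Sigma_a^{-1}),$$

where $\Sigma_a$ is positive definite and

$$F(u)=\int_0^\infty\Phi(\sqrt\lambda\,u)\,H(d\lambda),\qquad f(u)=\int_0^\infty\sqrt\lambda\,\phi(\sqrt\lambda\,u)\,H(d\lambda).\tag{1.1}$$

Here $\Phi$ and $\phi$ are the standard normal distribution function and density. The *mixing law* $H$ is any probability measure on $(0,\infty)$, and $f$ is the error density. The choice $H=\mathrm{Gamma}(\nu/2,\nu/2)$ gives robit regression. The probit, logistic, Laplace and exponential power links also have this form [2, 18].

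The latent variables of Albert and Chib [1] give the following sampler for the posterior distribution given $Y=y$. Its robit version was analyzed by Roy [16], and a logistic version is due to Holmes and Held [7].

> **Algorithm 1: One DA iteration, starting from $\beta$.**
>
> 1. Independently for each $i$, draw $(z_i,\lambda_i)$ from the law under which $\lambda_i\sim H$ and $z_i\mid\lambda_i\sim N(x_i^T\beta,1/\lambda_i)$, conditioned on $1\{z_i>0\}=y_i$. Put $\Lambda=\mathrm{diag}(\lambda_i)$.
> 2. Draw the new state from $N_p\big((X^T\Lambda X+\Sigma_a)^{-1}(X^T\Lambda z+\Sigma_a\beta_a),\ (X^T\Lambda X+\Sigma_a)^{-1}\big)$.

The Markov operator $K$ of this chain is positive and self-adjoint. It is *trace class* if it is compact with summable eigenvalues. This property gives geometric ergodicity. It also underlies the comparison with sandwich algorithms in [8] and the spectral gap estimator in [14].

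Mukherjee, Khare and Chakraborty [12] showed that the robit operator is trace class for $\nu>2$ and all $n,p,X,y,\beta_a,\Sigma_a$. This removed the restrictions under which geometric ergodicity had been obtained in [16]. Their proof uses two features of the Student distribution: $1/F$ grows polynomially, and $\lambda$ has moments of every order. For the probit link, Chakraborty and Khare [4] obtained the trace-class property for full-rank designs such that $X\Sigma_a^{-1/2}$ is rectangular diagonal or has squared singular values below $7/2$.

Other mixing laws have been studied in linear models. Qin and Hobert [13] give sufficient conditions for the trace-class property in terms of the mixing density near zero, and [3] treats generalized inverse Gaussian mixtures. Hamura [5] exhibits a Student regression sampler that is not trace class, while a collapsed version is. We know of no necessary condition on the link in binary regression, and of no result that covers all links (1.1).

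We ask which of the two features used in [12] is needed. Polynomial growth of $1/F$ can be dropped. The use of moments of every order might look like an artifact as well, but *no moment of fixed order guarantees the trace-class property in all dimensions*. Put

$$\kappa(n,p)=\max\Big\{1,\ \frac{\min(n,p+1)}2\Big\}.$$

For $X\neq0$ we prove the following.

* $K$ is compact for every $H$, and it is trace class if $E\lambda^{\kappa(n,p)}<\infty$ (Theorem 1).
* *This moment condition is the weakest possible, for every $n$ and $p$* (Theorem 3 and Corollary 1).
* The condition $E\lambda<\infty$ is always necessary. It is sufficient under either of two tail conditions, which between them cover the usual links (Theorem 2).
* *If $\beta_a=0$ and $X$ has rank $r\ge2$, the sandwich chain is trace class if and only if $\int f^r<\infty$* (Theorem 4).

For example, the Laplace link never gives a trace-class DA chain, while its sandwich chain is trace class for all data when $\beta_a=0$.

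Section 2 contains the necessary and the sufficient conditions for the DA chain, and Section 3 contains the counterexamples. Section 4 treats the sandwich chain, and Section 5 applies the results to familiar links. A lemma on the latent variables is proved in the appendix.

## 2 Trace-class property for the DA chain

Throughout, $X$ has rank $r\ge1$. The positive constants $C$ and $c$ may change from line to line. They may depend on $H$, the data and the prior, but not on the state or the latent variables. We write $|v|_M^2=v^TMv$. Under an expectation $E$ without subscript, $\lambda,\lambda_1,\lambda_2,\dots$ are independent with law $H$.

We first standardize the model. Put $s_i=2y_i-1$ and

$$\theta=\Sigma_a^{1/2}(\beta-\beta_a),\qquad w_i=s_i\Sigma_a^{-1/2}x_i,\qquad d_i=s_ix_i^T\beta_a,\qquad u_i=w_i^T\theta+d_i .$$

Replace $z_i$ by $s_iz_i$, so that every $z_i$ is positive. The component of $\theta$ orthogonal to all the $w_i$ is independent of the other variables, and removing it does not change the nonzero spectrum. We therefore take $\theta\in\mathbb R^r$. The matrix $W$ with rows $w_i^T$ is then $n\times r$ and has rank $r$.

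Define $\xi_i=\sqrt{\lambda_i}(z_i-u_i)$ and $S_i=\sqrt{\lambda_i}\,\xi_i$. Given $\theta$, the pairs $(\lambda_i,\xi_i)$ are independent with laws $P_{u_i}$, where

$$P_u(d\lambda,d\xi)=\frac{1\{\xi>-\sqrt\lambda\,u\}}{F(u)}\,\phi(\xi)\,d\xi\,H(d\lambda).\tag{2.1}$$

We write $E_u$ for expectation under $P_u$, and $E_\theta$ for expectation given $\theta$. Given $(z,\Lambda)$, the state $\theta$ is $N_r(m,B^{-1})$, where

$$B=I_r+W^T\Lambda W,\qquad m=B^{-1}W^T\Lambda(z-d).$$

The central quantity in the proofs is

$$g:=B(\theta-m)=\theta-\sum_{i=1}^nS_iw_i .$$

Consider a DA chain with latent variable $\zeta$, and let $T$ map a square-integrable function of $\theta$ to its conditional expectation given $\zeta$. The Markov operator is $T^*T$, and $T$ has kernel $\pi(\theta\mid\zeta)/\pi(\theta)$, where $\pi$ denotes posterior densities. So the chain is trace class if and only if

$$\|T\|_{HS}^2=\int E_\theta\big[\pi(\theta\mid\zeta)\big]\,d\theta<\infty;\tag{2.2}$$

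see [14, Theorem 2]. For Algorithm 1 this integral is

$$\mathcal I=\int_{\mathbb R^r}k(\theta,\theta)\,d\theta,\qquad k(\theta,\theta)=(2\pi)^{-r/2}E_\theta\Big[\sqrt{\det B}\,\exp\big(-\tfrac12|g|^2_{B^{-1}}\big)\Big].\tag{2.3}$$

Hadamard's inequality, applied to $I_n+\Lambda^{1/2}WW^T\Lambda^{1/2}$, gives

$$\det B\le C\prod_{i=1}^n(1+\lambda_i).\tag{2.4}$$

**Theorem 1.** *Let the mixing law, the data and the normal prior be arbitrary.*

*(a) $K$ is compact, and the DA chain is geometrically ergodic.*

*(b) $K$ is trace class if $E\lambda^{(r+1)/2}<\infty$.*

*(c) When $r=n$, $K$ is trace class if $E\lambda^{\max(1,n/2)}<\infty$.*

*In particular, $K$ is trace class if $E\lambda^{\kappa(n,p)}<\infty$.*

*Proof.* The last assertion follows from (b) if $r<n$ and from (c) if $r=n$.

**Step I: Misclassified observations have a favorable sign.** As in [4, 17], we sort the observations by their margins $u_i$. Let $t=\max_i|d_i|$. If $u_i<-t$, then $w_i^T\theta<0$, and $S_i>0$ by (2.1). Hence

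$$\theta^Tg\ \ge\ |\theta|^2-|\theta|\sum_{i:\,u_i\ge-t}|S_i|\,|w_i| ,$$

so that $|\theta|\le|g|+\sum_{u_i\ge-t}|S_i||w_i|$. Since $\|B\|\le C(1+\max_i\lambda_i)$, it follows that

$$\frac{|\theta|^2}{1+\max_i\lambda_i}\le C\Big(|g|^2_{B^{-1}}+\sum_{i:\,u_i\ge-t}\xi_i^2\Big).$$

Put $V_i=e^{\xi_i^2/4}$ if $u_i\ge-t$, and $V_i=1$ otherwise. Then

$$\exp\big(-\tfrac14|g|_{B^{-1}}^2\big)\le\sum_{i=1}^ne^{-c|\theta|^2/(1+\lambda_i)}\prod_{l=1}^nV_l .\tag{2.5}$$

By Lemma A.1(a) and (b), for every $u$ and every nondecreasing $h\ge0$,

$$E_u[Vh(\lambda)]\le C\,Eh(\lambda).\tag{2.6}$$

**Step II: Compactness.** Let $T_L=1\{\max_i\lambda_i\le L\}\,T$. Its squared Hilbert–Schmidt norm is (2.3) with this indicator inserted, which is finite by (2.4)–(2.6). Jensen's inequality and Lemma A.1(b) give

$$\|T-T_L\|^2\le\sup_\theta P_\theta\big(\max_i\lambda_i>L\big)\le2nH((L,\infty))\longrightarrow0 .$$

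Thus $T$ and $K$ are compact. The transition density is positive, so the eigenvalue $1$ is simple and $K$ has norm below one on functions of mean zero. For a reversible chain this implies geometric ergodicity [15].

**Step III: The trace for a general design.** Assume $E\sqrt\lambda<\infty$. Applying (2.5) to half of the exponent in (2.3) gives

$$k(\theta,\theta)\le C\sum_{i=1}^nE_\theta\Big[e^{-c|\theta|^2/(1+\lambda_i)}\,e^{-|g|^2_{B^{-1}}/4}\prod_{l=1}^nV_l\sqrt{1+\lambda_l}\Big].\tag{2.7}$$

Define the decreasing function $A(s)=E\big[\sqrt{1+\lambda}\,e^{-cs^2/(1+\lambda)}\big]$. For each $q\ge1$,

$$\int_{\mathbb R^q}A(|x|)\,dx=C\,E(1+\lambda)^{(q+1)/2}.\tag{2.8}$$

Bound the factor containing $g$ in (2.7) by one. The remaining functions of the $\lambda_l$ are nondecreasing, so (2.6) gives $k(\theta,\theta)\le CA(|\theta|)$. Taking $q=r$ in (2.8) proves (b).

**Step IV: Saving one dimension when $r=n$.** By (b) we may assume $n\ge2$. If some row of $W$ is orthogonal to all the others, the posterior factorizes. Then $\mathcal I$ is the product of the integrals for two problems of ranks $1$ and $n-1$, and both are finite by (b). So assume that there is no such row.

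Write $\theta=W^Tv$. Then $g=W^T(v-S)$, and

$$WB^{-1}W^T=\big((WW^T)^{-1}+\Lambda\big)^{-1}\succeq c\,(I_n+\Lambda)^{-1}.$$

Hence $|g|^2_{B^{-1}}\ge c(v_j-S_j)^2/(1+\lambda_j)$ for every $j$. In the $i$th term of (2.7), use this bound for some $j\ne i$, and apply (2.6) to all observations other than $j$. That term is then at most $CA(|\theta|)\,\omega(v_j,u_j)$, where

$$\omega(x,u)=E_u\Big[V\sqrt{1+\lambda}\;e^{-c(x-S)^2/(1+\lambda)}\Big],\qquad \sup_u\int_{\mathbb R}\omega(x,u)\,dx\le C\,E(1+\lambda).$$

Row $j$ of $WW^T$ has a nonzero off-diagonal entry. So $v_j$ and $w_j^T\theta=(WW^Tv)_j$ are linearly independent linear forms in $\theta$. Choose a unit vector $e$ along which $u_j$ is constant and $v_j$ is not, and write $\theta=\theta'+se$ with $\theta'\perp e$.

Use $A(|\theta|)\le A(|\theta'|)$ and integrate first in $s$. What remains is (2.8) with $q=n-1$, which is finite. $\square$

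We next give a lower bound that holds for all data, and conditions under which it is exact. Call the link *regular* if at least one of the following holds.

* **(R1)** For some $C$, $F(-x)\ge e^{-Cx}$ for all large $x$.
* **(R2)** $\limsup_{u\to-\infty}(\log F)''(u)\le0$.

Condition (R2) holds whenever $f$ is log-concave.

**Theorem 2.** *Let $X\ne0$, and let $y$ and the normal prior be arbitrary. If $K$ is trace class, then $E\lambda<\infty$. For a regular link the converse also holds.*

*Proof.* Steps I and II prove necessity. Steps III–V prove the converse.

**Step I: Reduction to one observation.** Assume $w_1\ne0$. Replacing $\theta$ by $u_1$ and $(z,\Lambda)$ by $(z_1,\lambda_1)$ composes $T$ with orthogonal projections, so it cannot increase the Hilbert–Schmidt norm.

Let $N_s$ be the $N(0,s)$ density. Let $\gamma$ be the density of $u_1$ under the probability measure proportional to $e^{-|\theta|^2/2}\prod_{i\ge2}F(u_i)\,d\theta$. The law of $(u_1,z_1,\lambda_1)$ is proportional to

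$$\gamma(u)\,N_{1/\lambda}(z-u)\,1\{z>0\}\,du\,dz\,H(d\lambda),$$

and the $u$-marginal of this measure is $\gamma F\le\gamma$. Since $N_s^2=N_{s/2}/(2\sqrt{\pi s})$, formula (2.2) gives

$$\mathcal I\ \ge\ \int\frac{\sqrt\lambda}{2\sqrt\pi}\int_0^\infty\frac{(\gamma*N_{1/(2\lambda)})(z)}{(\gamma*N_{1/\lambda})(z)}\,dz\,H(d\lambda).\tag{2.9}$$

**Step II: A lower bound for the ratio in (2.9).** Fix $L$ with $H((L,\infty))\le1/4$, and let $F_L$ be the first integral in (1.1) restricted to $\lambda\le L$. Lemma A.1(b) gives $F/2\le F_L\le F$. So replacing $F$ by $F_L$ in the definition of $\gamma$ changes the ratio by a factor of at most $2^{n-1}$.

After this replacement, $\theta$ is a mixture of normal vectors with precision matrices at most $(1+L\|W\|^2)I_r$. Hence $\gamma=\gamma_0*N_{\sigma^2}$ for some probability measure $\gamma_0$ and some $\sigma>0$. Put

$$M_v(z)=\int e^{-(z-x)^2/(2v)}\gamma_0(dx),\qquad v_1=\sigma^2+\frac1{2\lambda},\qquad v_2=\sigma^2+\frac1\lambda .$$

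Jensen's inequality gives $M_{v_1}\ge M_{v_2}^{v_2/v_1}$. Also $1\ge M_{v_2}(z)\ge M_{\sigma^2}(z)\ge e^{-C(1+z^2)}$. The ratio is therefore at least

$$M_{v_2}(z)^{v_2/v_1-1}\ \ge\ e^{-C(1+z^2)/\lambda}.$$

This is bounded below for $\lambda\ge1$ and $0<z<\sqrt\lambda$. So (2.9) yields $\mathcal I\ge c\,E[\lambda;\lambda\ge1]$, which proves necessity.

**Step III: Centering $S$.** Now let the link be regular, with $E\lambda<\infty$. We claim that there are $t\ge1$ and a continuous function $b$, constant on $[-t,\infty)$, such that

$$\big(b(u)-b(u')\big)(u-u')\le\frac{(u-u')^2}{2\|W\|^2}\quad\text{for all }u,u',\qquad \sup_{u<-t}E_u\big(S-b(u)\big)^2<\infty .\tag{2.10}$$

Under (R1), take $b=0$. For $u<0$, (2.1) gives $0<S\le\xi^2/|u|$. Lemma A.1(c) gives $E_u\xi^4\le Cu^2$ for large $|u|$, and (2.10) follows.

Under (R2), let $\psi=f/F$. Integrating out $\xi$ in (2.1) gives, for $u<0$,

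$$E_uS=\psi(u),\qquad E_uS^2=E_u\lambda+\frac{f'(u)}{F(u)}.$$

Thus $\operatorname{Var}_uS=E_u\lambda+\psi'(u)$, an instance of Louis's identity [11]. Choose $t$ with $\psi'\le1/(2\|W\|^2)$ on $(-\infty,-t]$, and take $b(u)=\psi(\min(u,-t))$. Since $E_u\lambda\le2E\lambda$, (2.10) holds.

**Step IV: An envelope for the laws $P_u$.** For integers $j\ge1$ and $l$, define

$$a_{jl}=\sup_uP_u\big(j-1<\lambda\le j,\ \ l-1<S-b(u)\le l\big).$$

We show that

$$\sum_{j,l}j\,a_{jl}<\infty.\tag{2.11}$$

For $u\ge-t$ the events do not depend on $u$. By Lemma A.1(a), this range of $u$ contributes at most $E(1+\lambda)/F(-t)$.

For $u<-t$ we have $\lambda<\xi^2/u^2$, so Lemma A.1(c) bounds each moment of $\lambda$ uniformly in $u$. Together with (2.10), this bounds the probability by

$$C\min\{j^{-12},(1+|l|)^{-2}\}\le Cj^{-3}(1+|l|)^{-3/2}.$$

This proves (2.11).

**Step V: A change of variables.** Let $\Gamma(\theta)=\theta-\sum_ib(u_i)w_i$. By (2.10),

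$$\big(\Gamma(\theta)-\Gamma(\theta')\big)^T(\theta-\theta')\ge\tfrac12|\theta-\theta'|^2 .$$

So $\Gamma$ is injective with a $2$-Lipschitz inverse, and $\int h(\Gamma(\theta))\,d\theta\le2^r\int h$ for every $h\ge0$.

Suppose that each observation $i$ lies in the cell $(j_i,l_i)$ of Step IV. Put $\bar B=I_r+W^T\mathrm{diag}(j_i)W$ and $\mathbf l=(l_1,\dots,l_n)^T$. Then $B\preceq\bar B$, and $g$ is within a bounded distance of $\Gamma(\theta)-W^T\mathbf l$. The quantity inside the expectation in (2.3) is therefore at most

$$C\sqrt{\det\bar B}\,\exp\Big(-\tfrac14\big|\Gamma(\theta)-W^T\mathbf l\big|^2_{\bar B^{-1}}\Big).$$

Its integral in $\theta$ is at most $C\det\bar B\le C\prod_ij_i$. For every $\theta$, this configuration of cells has probability at most $\prod_ia_{j_il_i}$. Summing over configurations gives $\mathcal I\le C\big(\sum_{j,l}ja_{jl}\big)^n<\infty$. $\square$

## 3 Optimality of the moment condition

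Theorem 2 might suggest that a first moment always suffices. We show that the whole exponent in Theorem 1 is needed. For $q\ge2$, consider $q+1$ observations on $q$ predictors, with a standard normal prior:

$$x_i=e_i,\ \ y_i=0\quad(1\le i\le q),\qquad x_{q+1}=\mathbf 1,\ \ y_{q+1}=1,\qquad\beta\sim N_q(0,I_q).\tag{3.1}$$

Here the $e_i$ are the coordinate vectors and $\mathbf 1$ is their sum.

**Theorem 3.** *Let $q\ge2$ and $0<\eta<1$. Let $H_0$ be any mixing law with*

$$\limsup_{t\to\infty}\ t^{(q+1)/2}H_0([t,\infty))=\infty .\tag{3.2}$$

*Then there is a mixing law $H$, proportional to $H_0$ on $(\eta,\infty)$ and within total variation distance $\eta$ of $H_0$, whose DA chain for (3.1) is not trace class.*

The idea is to make the link cancel the curvature of the prior. We arrange that $e^{-x^2/2}F(-x)$ behaves like a pure exponential on a sequence of long intervals. To do so we insert into $H$ pieces of the mixing density of a Laplace law [2], shifted by the prior precision and with the algebraic factor omitted.

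*Proof.* **Step I: Construction of $H$.** Choose $\varepsilon\in(0,\eta]$ with $H_0((0,\varepsilon])\le\eta/2$, and put $\delta_j=\varepsilon\,100^{-j}$ for $j\ge1$. By (3.2), we can choose $b_1,b_2,\dots$ successively so that

$$\delta_jb_j\ge100,\qquad \delta_{j+1}b_{j+1}^2\ge10\,\delta_jb_j^2,\qquad \delta_j^q\,b_j^{q+1}H_0([b_j^2,\infty))\ge1.\tag{3.3}$$

Let $G_j$ be the probability measure on $[\delta_j,4\delta_j]$ with density proportional to $\exp\{-b_j^2/(2(1+\lambda))\}$. With $\alpha_j=e^{-\delta_jb_j^2}$, define

$$H=\Big(1-\frac\eta2\Big)H_0(\,\cdot\mid\lambda>\varepsilon)+\frac\eta2\cdot\frac{\sum_j\alpha_jG_j}{\sum_j\alpha_j}.$$

This law has the two stated relations to $H_0$. Define the intervals

$$J_j=\Big[\frac{b_j}{1+3\delta_j},\ \frac{b_j}{1+2\delta_j}\Big]\subset[0.9\,b_j,\ b_j].$$

They are disjoint, and $J_j$ has length at least $\delta_jb_j/2$. Below we fix a large $j$ and write $\delta=\delta_j$, $b=b_j$. No constant depends on $j$.

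**Step II: For $x\in J_j$, the law $P_{-x}$ selects the $j$th piece.** We use the Mills ratio bounds

$$\frac{\phi(s)}{2s}\le\Phi(-s)\le\frac{\phi(s)}s\qquad(s\ge1).\tag{3.4}$$

Split $F(-x)=\int\Phi(-\sqrt\lambda\,x)H(d\lambda)$ into three parts.

* The interval $[\delta,4\delta]$ contributes at least $c\,\alpha_j\Phi(-2\sqrt\delta\,b)\ge c\,e^{-4\delta b^2}$.
* The mass of $H$ above this interval lies in $[100\delta,\infty)$. It contributes at most $e^{-50\delta x^2}\le e^{-10\delta b^2}$.
* The mass below the interval is at most $C\sum_{l>j}\alpha_l\le Ce^{-10\delta b^2}$.

Hence $P_{-x}(\delta\le\lambda\le4\delta)\ge1/2$ for all large $j$ and all $x\in J_j$.

**Step III: $x+S$ stays near $b$ throughout $J_j$.** Condition on $\delta\le\lambda\le4\delta$. By (3.4), the density of $\lambda$ is proportional to

$$\exp\Big\{-\frac12\Big(\frac{b^2}{1+\lambda}+\lambda x^2\Big)\Big\}$$

times a function with values in $[1,4]$. Put $\tau=(1+\lambda)x-b$. Then

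$$\frac{b^2}{1+\lambda}+\lambda x^2=\frac{\tau^2}{1+\lambda}+2bx-x^2 .$$

Because $x\in J_j$, the range of $\tau$ contains $[-\delta x,\delta x]$ and hence $[-1,1]$. On this range, an unnormalized density of $\tau$ lies between $e^{-\tau^2/2}$ and $4e^{-\tau^2/4}$. So $|\tau|\le1$ with probability at least $c$.

Given $\lambda$, the overshoot $\xi-\sqrt\lambda\,x$ has density proportional to $e^{-s^2/2-s\sqrt\lambda x}$ on $s>0$. It is stochastically smaller than $|N(0,1)|$, so it is at most $1$ with probability at least $1/2$. In that case $\lambda x\le S\le\lambda x+1$. We conclude that

$$P_{-x}\big(|x+S-b|\le2\big)\ge c\qquad\text{for all }x\in J_j.\tag{3.5}$$

**Step IV: Each cube $J_j^q$ contributes a fixed amount to the trace.** For the data (3.1) we have $w_i=-e_i$ for $i\le q$, and $w_{q+1}=\mathbf 1$. Thus $u_i=-\theta_i$ and $g_i=\theta_i+S_i-S_{q+1}$ for $i\le q$.

Let $\theta\in J_j^q$, and consider the event

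$$|\theta_i+S_i-b|\le2\ \ (i\le q),\qquad\lambda_{q+1}\ge b^2,\qquad0<\xi_{q+1}<1 .$$

Since $u_{q+1}>0$, (2.1) and (3.5) show that its probability is at least $c\,H_0([b^2,\infty))$.

On this event, $g$ is within distance $2\sqrt q$ of $(b-S_{q+1})\mathbf 1$, and $|b-S_{q+1}|\le\sqrt{\lambda_{q+1}}$. From $B\succeq I_q+\lambda_{q+1}\mathbf 1\mathbf 1^T$ we get $|\mathbf 1|^2_{B^{-1}}\le1/\lambda_{q+1}$. Therefore

$$|g|_{B^{-1}}\le1+2\sqrt q,\qquad\det B\ge b^2 .$$

By (2.3), $k(\theta,\theta)\ge c\,b\,H_0([b^2,\infty))$ on the cube. The last condition in (3.3) now gives

$$\int_{J_j^q}k(\theta,\theta)\,d\theta\ \ge\ c\,(\delta b)^q\,b\,H_0([b^2,\infty))\ \ge\ c .$$

The cubes are disjoint, so $\mathcal I=\infty$. $\square$

**Corollary 1.** *Fix $n,p\ge1$ and a nondecreasing function $\Psi:(0,\infty)\to[0,\infty)$. The following are equivalent.*

*(i) Whenever $E\Psi(\lambda)<\infty$, the DA chain is trace class for every $n\times p$ design, every response vector and every normal prior.*

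*(ii) $\liminf_{t\to\infty}\Psi(t)/t^{\kappa(n,p)}>0$.*

*Proof.* Theorem 1 shows that (ii) implies (i). Suppose that (ii) fails, and write $\kappa=\kappa(n,p)$. Choose an increasing sequence $t_j\ge4^j$ with $\Psi(t_j)\le4^{-j}t_j^\kappa$. Let $H_0$ give $t_j$ a mass proportional to $2^jt_j^{-\kappa}$. Then $\int\Psi\,dH_0<\infty$, while $t^\kappa H_0([t,\infty))$ is unbounded.

If $\kappa=1$, then $H_0$ has infinite mean, and (i) fails by Theorem 2.

If $\kappa>1$, apply Theorem 3 with $q=2\kappa-1$. The resulting $H$ still has $E\Psi(\lambda)<\infty$. Since $q+1\le n$ and $q\le p$, we can enlarge (3.1) to an $n\times p$ design by adding zero rows and columns. This does not change the trace, so (i) fails. $\square$

These examples can be placed next to the robit link. Given $s\ge1$, take an integer $q\ge2s$. Let $H_0$ be $\mathrm{Gamma}(\nu/2,\nu/2)$, slightly contaminated by a Pareto law with index strictly between $s$ and $(q+1)/2$. Theorem 3 then gives a link with $E\lambda^s<\infty$ whose DA chain for (3.1) is not trace class, and its $F$ can be made uniformly as close to the Student distribution function as we wish.

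By Theorem 1(b), the same link gives a trace-class chain for every design of rank one. So for general links the property does depend on the data.

## 4 Trace-class property for the sandwich chain

In this section $\beta_a=0$. We consider the sandwich algorithm of [12, 16], which is a Haar parameter-expanded DA algorithm in the sense of [6, 10].

> **Algorithm 2: One sandwich iteration, starting from $\beta$.**
>
> 1. Draw $(z,\Lambda)$ as in Algorithm 1.
> 2. Put $Q=z^T(\Lambda^{-1}+X\Sigma_a^{-1}X^T)^{-1}z$. Draw $\rho>0$ with $\rho^2\sim\chi^2_n$, and replace $z$ by $\rho z/\sqrt Q$.
> 3. Draw the new state as in Algorithm 1.

Given $\Lambda$, the vector $z$ has density proportional to $e^{-Q/2}$ on an orthant. Hence $Q$ is $\chi_n^2$ given $\zeta=(\Lambda,z/|z|)$, and Algorithm 2 is the DA algorithm with latent variable $\zeta$. This uses the centering of the prior. If $X\beta_a\ne0$, the exponent has an additional linear term, and we do not treat that case. Let $K^*$ denote the sandwich operator.

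**Theorem 4.** *Let $\beta_a=0$, and let $H$, $y$ and $\Sigma_a$ be arbitrary. If $X$ has rank $r\ge2$, then*

$$K^*\text{ is trace class}\iff\int_{\mathbb R}f(u)^r\,du<\infty .$$

*If $r=1$, it is sufficient that $f\in L^a(\mathbb R)$ for some $a>1$.*

*Proof.* **Step I: The conditional density of $\theta$.** In the notation of Section 2 we have $d=0$ and $Q=z^T(\Lambda^{-1}+WW^T)^{-1}z$. Completing the square gives

$$R^2:=|\theta|^2+|\xi|^2=Q+|\theta-m|_B^2.\tag{4.1}$$

Evaluating this identity at $\theta=m$ shows that $|m|^2\le Q$. Thus $\mu=m/\sqrt Q$, which is a function of $\zeta$, satisfies $|\mu|\le1$. Writing $\chi_n$ for the density of $\rho$, we have

$$\pi(\theta\mid\zeta)=(2\pi)^{-r/2}\sqrt{\det B}\int_0^\infty\exp\big(-\tfrac12|\theta-\rho\mu|_B^2\big)\chi_n(\rho)\,d\rho.\tag{4.2}$$

By (2.2), we must decide when $\mathcal I^*=\int E_\theta[\pi(\theta\mid\zeta)]\,d\theta$ is finite.

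**Step II: An upper bound that is monotone in $\Lambda$.** We have $\chi_n(\rho)\le Ce^{-3\rho^2/8}$ and $|\theta|^2\le2|\theta-\rho\mu|_B^2+2\rho^2$. So the integral in (4.2) is at most

$$Ce^{-|\theta|^2/8}\int_{\mathbb R}\exp\Big(-\tfrac14|\theta-\rho\mu|_B^2-\tfrac18\rho^2\Big)d\rho\ \le\ \frac{Ce^{-|\theta|^2/8}}{1+|\mu|_B}.$$

By (4.1), $|\theta|_B\le|\theta-m|_B+\sqrt Q\,|\mu|_B\le R(1+|\mu|_B)$. Consequently

$$\pi(\theta\mid\zeta)\le Ce^{-|\theta|^2/8}(1+R)\,\Delta(\theta,\Lambda),$$

where

$$\Delta(\theta,\Lambda)=\Big(\frac{\det B}{1+|\theta|_B^2}\Big)^{1/2}=\det\big(B^{-1}+\theta\theta^T\big)^{-1/2}.$$

The second expression shows that $\Delta$ is nondecreasing in each $\lambda_i$. Use $1+R\le(1+|\theta|)\prod_i(1+|\xi_i|)$, and apply Lemma A.1(d) to each observation in turn. The resulting polynomial in $|\theta|$ can be absorbed into the exponential, which gives

$$\mathcal I^*\le C\int_{\mathbb R^r}e^{-|\theta|^2/10}\,E\Delta(\theta,\Lambda)\,d\theta.\tag{4.3}$$

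**Step III: Sufficiency.** Expand $\det B=\det(I_n+\Lambda WW^T)$ in principal minors. This gives

$$\Delta(\theta,\Lambda)\le C\sum_{\mathcal A}\Big(1+\sum_{i\in\mathcal A}\lambda_iu_i^2\Big)^{-1/2}\prod_{i\in\mathcal A}\sqrt{\lambda_i}.$$

The sum runs over the index sets of linearly independent rows of $W$, including the empty set. Since $(1+x)^{-1/2}=\int e^{-s^2x/2}\phi(s)\,ds$, it follows from (1.1) that

$$E\Delta(\theta,\Lambda)\le C\sum_{\mathcal A}\int_{\mathbb R}\prod_{i\in\mathcal A}f(su_i)\,\phi(s)\,ds .$$

For each $\mathcal A$, extend $(u_i)_{i\in\mathcal A}$ to linear coordinates on $\mathbb R^r$. Then (4.3) yields

$$\mathcal I^*\le C\sum_{j=0}^r\int_{\mathbb R}D(s)^j\phi(s)\,ds,\qquad D(s)=\int_{\mathbb R}e^{-cu^2}f(su)\,du .$$

Suppose that $f\in L^a$, with $a\ge r$ and $a>1$. Minkowski's integral inequality gives

$$\|D\|_a\le\|f\|_a\int_{\mathbb R}e^{-cu^2}|u|^{-1/a}\,du<\infty,$$

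and hence $\mathcal I^*<\infty$. This proves both sufficiency statements.

**Step IV: Necessity.** Relabel the observations so that $w_1,\dots,w_r$ are linearly independent. Let $\Theta=\{\theta:1\le u_i\le2\text{ for }i\le r\}$, a compact set of positive volume. By Lemma A.1(c), there is an $L$ with $P_{u_i}(|\xi|\le L)\ge1/2$ for all $i$ and all $\theta\in\Theta$. For $\theta\in\Theta$, consider the event

$$\lambda_i\ge1,\ \ 0<\xi_i<1\quad(i\le r),\qquad|\xi_i|\le L\quad(i>r).$$

On this event, (4.1) bounds both $Q$ and $|\theta-m|_B$ from above. Also $z_1\ge1$, so the Cauchy–Schwarz inequality gives $Q\ge z_1^2/(\lambda_1^{-1}+|w_1|^2)\ge c$. The integrand in (4.2) is therefore bounded below for $0\le\rho-\sqrt Q\le1/(1+|\mu|_B)$. Since $|\mu|\le1$, we obtain

$$\pi(\theta\mid\zeta)\ge\frac{c\sqrt{\det B}}{1+|\mu|_B}\ge c\,\Big(\frac{\det B}{\|B\|}\Big)^{1/2}.$$

The ratio $\det B/\|B\|$ is the product of the $r-1$ smallest eigenvalues of $B$. It can only decrease if $B$ is replaced by $\sum_{i\le r}\lambda_iw_iw_i^T$. So it is at least $c\prod_{i\le r}\lambda_i/\sum_{i\le r}\lambda_i$.

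Let $f_1$ be the second integral in (1.1) restricted to $\lambda\ge1$. Integrating over $\Theta$ and using (2.1), we get

$$\mathcal I^*\ge c\,E\Big[\Big(\frac{\lambda_1\cdots\lambda_r}{\lambda_1+\dots+\lambda_r}\Big)^{1/2};\ \min_{i\le r}\lambda_i\ge1\Big]=c\,(2\pi)^{(r-1)/2}\int_{\mathbb R}f_1(u)^r\,du .$$

The function $f-f_1$ is bounded and integrable. Hence $\mathcal I^*<\infty$ implies $f\in L^r$. $\square$

## 5 Illustrations

The condition in Theorem 2 can be checked without knowing $H$. Tonelli's theorem and (1.1) give

$$E\lambda=\int_{\mathbb R}\frac{f(0)-f(u)}{u^2}\,du .$$

For regular links, the trace-class property of the DA chain is therefore a smoothness condition on $f$ at the origin. The sandwich chain needs only an integrability condition there.

All the links in the table below are regular, so each entry follows from Theorem 2 or Theorem 4. The middle column assumes $X\ne0$. The last column assumes $\beta_a=0$ and $r\ge2$.

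| Error distribution | DA chain is trace class | Sandwich chain is trace class |
|---|---|---|
| Student's $t$ (robit [9]), any $\nu>0$ | always | always |
| Normal or logistic | always | always |
| $f(u)\propto e^{-\lvert u\rvert^\alpha}$, $1<\alpha<2$ | always | always |
| $f(u)\propto e^{-\lvert u\rvert^\alpha}$, $0<\alpha\le1$ (Laplace at $\alpha=1$) | never | always |
| Variance gamma, $1/\lambda\sim\mathrm{Gamma}(a,1)$ | iff $a>1$ | iff $a>(r-1)/(2r)$ |

For the last row, $f(u)$ is of order $|u|^{2a-1}$ near zero when $a<1/2$. It has a logarithmic singularity when $a=1/2$ and is bounded when $a>1/2$. By Theorem 1(a), every DA chain in the table is geometrically ergodic, including those that are not trace class.

Corollary 1 identifies the best moment condition, but it does not classify each individual irregular link with $E\lambda<\infty$ and $E\lambda^{\kappa(n,p)}=\infty$. All our results concern fixed data and give no numerical bound on the spectral gap.

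## Appendix A: A domination result for the latent variables

**Lemma A.1.** *Let $P_u$ be given by (2.1), and let $h\ge0$ be nondecreasing on $(0,\infty)$. The constants below do not depend on $u$ or $h$.*

*(a) If $u\ge-t$, then $P_u\le\big(H\otimes N(0,1)\big)/F(-t)$.*

*(b) For all $u$, $E_uh(\lambda)\le2Eh(\lambda)$.*

*(c) For all $u$ and $j\ge1$, $E_u|\xi|^j\le C_j\big(1+\log(1/F(u))\big)^{j/2}\le C_j'(1+|u|)^j$.*

*(d) For all $u$, $E_u[(1+|\xi|)h(\lambda)]\le C(1+|u|)\,Eh(\lambda)$.*

*Proof.* Part (a) is immediate from (2.1). With $t=0$, it gives (b) and (d) for $u\ge0$.

For (c), note that $P_u(\xi^2>s)\le\min\{1,e^{-s/2}/F(u)\}$. Integrating this bound gives the first inequality. The second follows from $F(u)\ge H((0,L])\,\Phi(-\sqrt L\,|u|)$, where $L$ is fixed with $H((0,L])>0$.

Now let $u<0$. Integrating out $\xi$ gives

$$E_uh(\lambda)=\frac{E[h(\lambda)\Phi(\sqrt\lambda\,u)]}{F(u)},\qquad E_u[|\xi|h(\lambda)]=\frac{E[h(\lambda)\phi(\sqrt\lambda\,u)]}{F(u)}.$$

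Both $\Phi(\sqrt\lambda\,u)$ and $\phi(\sqrt\lambda\,u)$ decrease in $\lambda$. By Chebyshev's association inequality, the two expressions are at most $Eh(\lambda)$ and $E_u|\xi|\cdot Eh(\lambda)$, respectively. This proves (b) and, together with (c), proves (d). $\square$
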